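# Reoptimizing approximate shortest path trees with few pivots in undirected networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Reoptimization methods compute a shortest path tree by modifying the tree of a similar problem. Their benefit depends on how much of the old tree survives. For exact trees, a single change of the root can force a linear number of arcs to be replaced.

We show that almost the whole tree can be kept if paths may exceed the optimum by a constant factor. The network is undirected, has $n$ nodes and integer costs in $[1,C]$, and remains connected. For every integer $k\ge1$, there is one spanning tree from which an $O(k^2)$-approximate shortest path tree for *any* root is reached by exchanging $n^{1/k}\log^{O(1)}(nC)$ arcs. If $f$ arcs are also inserted, deleted or given new costs, this bound is multiplied by $f+1$. For an unbounded online sequence of root and arc changes, and any fixed $\varepsilon\in(0,1]$, we maintain a constant approximation with an amortized $O(n^{\varepsilon}\log^{O(1/\varepsilon)}(nC))$ exchanges per change. The algorithms are deterministic and take polynomial time. Any constant approximation requires polynomially many exchanges in the worst case, and linearly many in directed networks.

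## 1 Reoptimization and the size of the change

Transportation models lead to long sequences of closely related shortest path problems. Gallo (1980) singled out two ways in which one problem differs from the previous one: the root moves, or the cost of an arc changes. For the first case, a dual simplex algorithm is given in [Florian, Nguyen and Pallottino, 1981] and a reduced cost algorithm in [Gallo and Pallottino, 1982]. Nguyen, Pallottino and Scutellà (1999) interpreted both as dual ascent methods, and found conditions under which several subtrees of the old tree can be attached to the new one simultaneously.

These methods rest on the expectation that the new tree consists of a few pieces of the old one. We ask when this can be guaranteed. For exact trees the answer is negative even in complete graphs. We therefore allow a constant *stretch*, that is, a constant ratio between the cost of each tree path from the root and the optimum. We count *pivots*, that is, exchanges of one tree arc for another.

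Earlier work gives partial answers. Exact trees change little on average when the root moves around one face of an embedded graph of small genus [Klein, 2005], [Cabello, Chambers and Erickson, 2013]. In general undirected graphs, Abraham et al. (2020) construct $O(kn^{1/k})$ spanning trees such that each root has stretch $O(k\log\log n)$ in one of them; see also [Elkin and Shabat, 2026]. Nothing, however, makes those trees close to one another. For a fixed root, Bilò et al. (2016) obtain stretch $2f+1$ after $f$ arc failures.

For long sequences of arc insertions and deletions, Kyng, Meierhans and Probst Gutenberg (2024) maintain trees whose diameter is within a subpolynomial factor of the optimum, but which are not subgraphs of the network. Haeupler, Long and Saranurak (2024) answer distance queries with constant stretch and update time $n^\varepsilon$, without maintaining a spanning tree. To our knowledge, no earlier result gives constant stretch with $o(n)$ pivots for an arbitrary change of the root in a general undirected network.

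In the following, this will be achieved with $n^{1/k}$ pivots and stretch $O(k^2)$, for integer costs in $[1,C]$ and up to factors polylogarithmic in $nC$ in the number of pivots (Theorem 2). All the trees are derived from a single spanning tree, which also absorbs arc changes. We then show how to repair that tree. This gives constant stretch and about $n^\varepsilon$ amortized pivots for any sequence of changes of Gallo's two kinds (Theorem 4).

## 2 The approximate reoptimization problem

### 2.1 Stretch and pivots

Let $G=(N,A)$ be a connected simple undirected graph with $n\ge2$ nodes and integer arc costs in $[1,C]$. We write $c(P)$ for the cost of a walk $P$, $d$ for the distance in $G$, and $d_H$ for the distance in a subgraph $H$. Let
$$\mathrm{Ball}(s,\Delta)=\{v: d(s,v)\le\Delta\},\qquad L=\lceil\log_2(2nC)\rceil .$$
The notation $\tilde O$ hides a fixed power of $L$. The *$H$-diameter* of a node set is the largest value of $d_H$ between two of its members.

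A spanning tree $T$ has *stretch $\sigma$ at $s$* if $d_T(s,v)\le\sigma d(s,v)$ for all $v$. A *pivot* adds one arc to a spanning tree and removes another, so that a spanning tree results. Passing from $T$ to $T'$ takes exactly $|T'\setminus T|$ pivots.

Trees are regarded as arc sets, so reversing the orientation of a tree arc is not counted. Linearly many reversals are unavoidable even when $G$ is a path, and the dynamic trees of Sleator and Tarjan (1983) perform them implicitly.

An *arc change* inserts an arc, deletes an arc or modifies a cost. We always assume that the resulting graph is connected and has integer costs in $[1,C]$.

The following observation shows what can be hoped for.

**Property 1:** Fix an integer $\sigma\ge1$, and let $n$ be large.

(a) There are undirected graphs with unit costs in which visiting all $n$ roots with stretch $\sigma$, in any order, takes $\Omega(n^{1/\sigma})$ pivots per root.

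(b) There are strongly connected directed graphs in which stretch $\sigma$ forces $\lfloor n/2\rfloor$ arcs to be replaced in a single change of the root.

*Proof:* (a) The deletion method of Erdős (1959) gives graphs with $\Omega(n^{1+1/\sigma})$ arcs and no cycle of length at most $\sigma+1$. They can be made connected by adding bridges. A tree with stretch $\sigma$ at $s$ contains all arcs incident to $s$. Hence every arc outside the first tree must enter at some time.

(b) Split $N$ into two halves. Include all arcs from the first half to the second with cost 1, and all opposite arcs with cost $\sigma$. A root in the first half must be the predecessor of every node in the second. ◇

### 2.2 Flexible subgraphs

**Definition 1:** Let $\alpha\ge\beta\ge1$ and $\mu\ge1$. A connected spanning subgraph $H$ of $G$ is *$(\alpha,\beta,\mu)$-flexible in $G$* if:

- **(F1)** every set $\mathrm{Ball}(s,\Delta)$ can be partitioned into at most $\mu$ *groups*, each of $H$-diameter at most $\alpha\Delta$;
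- **(F2)** any two nodes $u,v$ are joined in $G$ by a walk of cost at most $\beta d(u,v)$ with at most $\mu$ arcs outside $H$.

Both conditions are necessary for our purpose. Indeed, suppose that for each $s$ the tree $T$ is within $\mu$ pivots of a tree $T_s$ with stretch $\sigma$ at $s$. The components of $T\cap T_s$ and the paths of $T_s$ then show that $T$ is $(2\sigma,\sigma,\mu+1)$-flexible. The converse direction is proved in Section 4.

Whenever a flexible subgraph is computed, its partitions and walks are computed with it. Only polynomially many are needed, since each node is the center of at most $n$ distinct balls.

**Property 2:** If $H$ is $(\alpha,\beta,\mu)$-flexible in $G$ and $T$ is $(\alpha',\beta',\mu')$-flexible in $H$, then $T$ is $(\alpha\alpha',\beta\beta',3\mu\mu')$-flexible in $G$.

*Proof:* Each group for $H$ lies in a ball of $H$ of radius $\alpha\Delta$, which splits into $\mu'$ groups for $T$. A walk given by (F2) for $H$ consists of at most $\mu$ arcs and $\mu+1$ walks in $H$. Replace each of the latter using (F2) for $T$. ◇

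## 3 A dual construction of a flexible tree

The closest earlier constructions are the hierarchies of strong sparse partitions of Busch et al. (2012, 2023). The later paper gives a condition similar to (F1), with polylogarithmic parameters. From that work we take the merging of clusters along truncated shortest paths, and the use of additively shifted centers, which goes back to [Miller, Peng and Xu, 2013] and [Filtser, 2020].

To obtain constant stretch, we allow clusters to be split, and we place the centers of each scale on the shortest paths of the next larger scale. The detours then form a telescoping sum. Further paths are inserted to obtain (F2) in the same tree.

Throughout this section $k$ is a positive integer with $k=O(L)$. We add $2^{-i}$ to the cost of the $i$-th arc. This multiplies costs by at most $3/2$ and makes shortest paths unique. Consequently, two shortest paths that meet do so in a common subpath, possibly a single node.

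### 3.1 Basic properties

The first property is the bunch construction of Thorup and Zwick (2005), applied to node sets.

**Property 3:** Let $\mathcal P$ be a family of at most $n$ nonempty node sets. In polynomial time one can assign *classes* $\kappa(P)\in\{0,\dots,k-1\}$ so that, for every node $s$, the *bunch*
$$\{P\in\mathcal P:\ d(s,P)<d(s,P')\text{ whenever }\kappa(P')<\kappa(P)\}$$
has at most $\tau=k\lceil n^{1/k}(1+\ln n)\rceil$ members.

*Proof:* Let $t=\tau/k$ and $\mathcal P_{k-1}=\mathcal P$. For $a=k-1,\dots,1$, set $\mathcal P_{a-1}=\emptyset$ if $|\mathcal P_a|\le t$. Otherwise, list for each node its $t$ nearest members of $\mathcal P_a$, and greedily choose a subfamily $\mathcal P_{a-1}$ meeting all the lists. Its size is at most $|\mathcal P_a|(1+\ln n)/t\le|\mathcal P_a|/n^{1/k}$. Thus $|\mathcal P_0|\le t$.

Let $\kappa(P)$ be the least $a$ with $P\in\mathcal P_a$. If $|\mathcal P_a|>t$, the list of $s$ contains a set of smaller class, so it contains every member of class $a$ of the bunch. Each class therefore contributes at most $t$ members. ◇

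We shall use the following consequence of the definition. A set $P$ belongs to the bunch of $s$ if, for some $U>0$,
$$U\kappa(P)+d(s,P)<U+\min_{P'\in\mathcal P}\{U\kappa(P')+d(s,P')\}.\tag{1}$$

The next property provides a locally sparse system of paths along which much longer trips can be made. The first paragraph of its proof is a form of the sparse covers of Awerbuch and Peleg (1990).

**Property 4:** For $0<R\le D$ one can compute a family $\mathcal Q(R,D)$ of shortest paths, called *links*, each of cost less than $R$, such that:

(a) every ball of radius $R$ meets at most $3\tau^2$ links;

(b) any two nodes at distance at most $D$ are joined by a walk of cost at most $22kD$, made of $O(kD/R)$ subpaths of links, $O(kD/R)$ single arcs, and at most $2k$ *gaps*, which are paths of cost at most $3R$.

*Proof:* Apply Property 3 to the single nodes, and let $\psi(v)=\min_z\{5D\kappa(z)+d(v,z)\}$. Call $z$ *eligible for $v$* if
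$$5D\kappa(z)+d(v,z)\le\psi(v)+2D .$$
Since $|\psi(u)-\psi(v)|\le d(u,v)$ and $\psi(v)\le5(k-1)D$, we have three facts.

- If $z$ is eligible for $v$, then $d(v,z)\le5kD$, and $z$ is eligible for every node of the shortest path from $v$ to $z$.
- If $d(u,v)\le D$, a node attaining $\psi(u)$ is eligible for both $u$ and $v$.
- If $z$ is eligible for a node of $\mathrm{Ball}(s,R)$, then $5D\kappa(z)+d(s,z)\le\psi(s)+4D$. By (1), there are at most $\tau$ such nodes $z$.

For each $z$, let $\mathcal P_z$ consist of the shortest paths to $z$ from the nodes for which it is eligible. Assign classes to $\mathcal P_z$ by Property 3. Cut each path into *blocks* according to the value of $\lfloor d(x,z)/R\rfloor$ at its nodes $x$. A block of $P\in\mathcal P_z$ is a link if it contains a node at distance more than $3R$ from all paths of $\mathcal P_z$ of smaller class than $P$.

Suppose that such a link meets $\mathrm{Ball}(s,R)$. Then $d(s,P)\le R$, while all paths of smaller class are at distance more than $R$ from $s$. So $P$ is in the bunch of $s$. There are at most $\tau$ choices for $z$, then $\tau$ for $P$, and three for the block. This proves (a).

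For (b), let $z$ be eligible for both given nodes. From each of them, follow its path towards $z$. On reaching a node whose block is not a link, cross a gap to a path of $\mathcal P_z$ of smaller class, and continue on that path. There are fewer than $k$ gaps, and each increases the distance to $z$ by at most $3R$. The remaining parts thus cost at most $8kD$ and visit at most $8kD/R+2k$ blocks. Each of the two walks costs at most $11kD$. ◇

### 3.2 The algorithm

Define the scales
$$\gamma=28k,\qquad B_j=\frac{\gamma^j}{20k},\qquad R_j=11kB_j ,$$
and let $h=O(L)$ be the least index with $B_{h-1}\ge2nC$. A further parameter $\Lambda\ge1$ will be fixed in the proof of Theorem 1. No bound before that point depends on it.

The algorithm has two phases. The first computes potentials, from the largest scale to the smallest. The second builds forests in the opposite order.

**First phase.** Choose any node $r$. Let $S_h$ be its shortest path tree, and let $\pi_h(v)=d(r,v)$. For $j=h-1,\dots,0$, obtain $\pi_j$ and a rooted spanning forest $S_j$ as follows.

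- Call the path of $S_{j+1}$ from a node to its root a *guide* of level $j+1$. Assign classes to these $n$ guides by Property 3. Let $\kappa_j(x)$ be the least class of a guide through $x$.
- Call $x$ a *mark* if it is a root of $S_{j+1}$, or if $\lfloor\pi_{j+1}/B_j\rfloor$ has different values at $x$ and at its predecessor in $S_{j+1}$.
- Join a dummy root to each mark $z$ by an arc of cost $10B_j\kappa_j(z)$. Compute a shortest path tree from the dummy root, and delete that root to obtain $S_j$. The potentials are
$$\pi_j(v)=\min\{10B_j\kappa_j(z)+d(z,v):\ z\text{ a mark}\}.$$

Each $\pi_j$ is dual feasible, that is, $|\pi_j(u)-\pi_j(v)|\le d(u,v)$. The *reduced cost at level $j$* of a walk $P$ from $v$ to $x$ is $c(P)+\pi_j(x)-\pi_j(v)$. It is additive and lies between $0$ and $2c(P)$. It vanishes along the guides of level $j$, which are therefore shortest paths.

On a guide of level $j+1$, every node is within distance $B_j$ of a mark of that guide. Hence
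$$\pi_j(v)\le10B_j\kappa(P)+d(v,P)+B_j\quad\text{for every guide $P$ of level $j+1$}.\tag{2}$$
Taking the guide from $v$ gives
$$0\le\pi_j(v)\le(10k-9)B_j,\tag{3}$$
which also holds for $j=h$. It follows that guides of level $j$ cost at most $10kB_j$, and that each guide of level $j+1$ carries $O(k^2)$ marks. Since $10kB_0<1$, the forest $S_0$ has no arcs.

**Second phase.** We construct rooted spanning forests $F_0,\dots,F_h$, described by predecessor functions. Let $F_j[v]$ be the path from $v$ to its root. We maintain the invariant:

> Every root of $F_j$ is a root of $S_j$, and every path $F_j[v]$ has reduced cost at most $3B_j$ at level $j$.

Start with $F_0=S_0$. Given $F_j$ with $j<h$, let $a(v)=\kappa_j(z)$, where $z$ is the root of $v$ in $F_j$. Since $\pi_j(z)=10B_j\kappa_j(z)$, the invariant gives
$$c(F_j[v])+10B_j\,a(v)\le\pi_j(v)+3B_j.\tag{4}$$

To *guide* a node means to give it its predecessor in $S_{j+1}$, or to make it a root if it is a root of $S_{j+1}$. The forest $F_{j+1}$ is obtained from $F_j$ by the following steps, in which later assignments overwrite earlier ones.

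**Typical iteration**

1. For each root $z$ of $F_j$, take the longest initial part of the level $j+1$ guide from $z$ on which $a(x)\ge a(z)$. Call it a *main line*. Guide all nodes of main lines.
2. Let $W$ be the union of the links in $\mathcal Q(R_{j+1},\Lambda R_{j+1})$. Choose a maximal set of nodes of $W$, called *stations*, whose pairwise distances in $W$ exceed $B_{j+1}$. Give every other node of $W$, as predecessor, the next node on a shortest path in $W$ to the set of stations.
3. Call the level $j+1$ guide from each station an *exit line*. Guide all nodes of exit lines.

The main lines, links and exit lines of this iteration are the *lines of level $j+1$*. The output is $T=F_h$.

**Property 5:** The iteration preserves the invariant. In particular, $T$ is a spanning tree.

*Proof:* Consider the predecessors after step 1, and follow them from a node $y_0$.

From a node $y_i$, the walk follows $F_j[y_i]$ up to its first node $x$ on a main line. Such a node exists, because every root of $F_j$ starts a main line. Choose a main line through $x$, and let $z$ be its first node. Then $a(z)\le a(x)=a(y_i)$. The walk follows this line to its end. Either it stops there at a root of $S_{j+1}$, or it takes one more arc of $S_{j+1}$, to a node $y_{i+1}$ with
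$$a(y_{i+1})<a(z)\le a(y_i).$$
There are thus at most $k$ nodes $y_i$, and the walk ends at a root of $S_{j+1}$.

The node $y_{i+1}$ lies on every guide through $z$, and one of these has class $a(z)$. By (2) and (4),
$$c(F_j[y_{i+1}])\le10B_j\,(a(y_i)-a(y_{i+1}))+4B_j.$$
By (3) and (4), also $c(F_j[y_0])\le10B_j(k-1-a(y_0))+4B_j$. These bounds telescope to at most $14kB_j$. All other steps of the walk follow $S_{j+1}$. Its reduced cost at level $j+1$ is therefore at most $28kB_j=B_{j+1}$.

After steps 2 and 3, this walk is unchanged until it first meets $W$ or an exit line, if it does. From there it travels at cost at most $B_{j+1}$ inside $W$ until it meets an exit line. It then follows that line to a root of $S_{j+1}$. Its reduced cost is at most $B_{j+1}+2B_{j+1}$. Since all walks terminate, $F_{j+1}$ is a forest.

Finally, $S_h$ has only one root. ◇

### 3.3 Flexibility of the tree

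The following facts are immediate from the iteration.

- A line of level $j$ is a shortest path of cost at most $R_j$.
- A node on no line of level $j$ has the same predecessor in $F_j$ and $F_{j-1}$.
- A node on a line of level $j$ is either an end of a line of level $j$, or has its predecessor arc in $F_j$ on such a line.

For $j<h$, define the *zone*
$$Y_j(s)=\{x:\ d(s,x)+\pi_j(x)-\pi_j(s)\le5B_j\}.$$
By dual feasibility and (3),
$$\mathrm{Ball}(s,B_j)\subseteq Y_j(s)\subseteq\mathrm{Ball}(s,10kB_j)\subseteq\mathrm{Ball}(s,B_{j+1}).\tag{5}$$

**Property 6:** The zone $Y_j(s)$ meets $\tilde O(\tau^2)$ lines of level greater than $j$.

*Proof:* By (5), the zones of $s$ grow with $j$. As $h=O(L)$, it suffices to count the lines of level $j+1$ that meet $Y_j(s)$.

Suppose that the main line from $z$ contains $x\in Y_j(s)$. Let $P$ be a guide through $z$ of class $a(z)$. It contains $x$, and $a(z)\le a(x)$. By (4),
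$$10B_j\kappa(P)+d(s,P)\le\pi_j(x)+3B_j+d(s,x)\le\pi_j(s)+8B_j.$$
By (2), condition (1) holds with $U=10B_j$. So $z$ is one of the $O(k^2)$ marks on one of at most $\tau$ guides.

At most $3\tau^2$ links of level $j+1$ meet $\mathrm{Ball}(s,R_{j+1})$, which contains the zone. An exit line meeting the zone starts within distance $B_{j+1}+10kB_{j+1}=R_{j+1}$ of $s$. Its station therefore lies on one of these links, and each link carries at most $11k+1$ stations. ◇

**Property 7:** Every line has $\tilde O(\tau^2)$ arcs outside $T$.

*Proof:* Let $Q$ be a line of level $j+1$. Its nodes are covered by $O(k^2)$ balls of radius $B_j$. By (5) and Property 6, it meets $\tilde O(\tau^2)$ lines $Q'$ of level greater than $j$. Call the ends of the subpaths $Q\cap Q'$ *special*.

Let $x$ be a node of $Q$ that is not special, and let $i>j$ be the highest level of a line through $x$. The node $x$ is not an end of a line of level $i$. Hence it has a predecessor arc in $F_i$, lying on a line $Q'$ of level $i$, and it keeps this arc in $T$. Since $x$ is interior to $Q\cap Q'$, the arc belongs to $Q$.

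Distinct nodes have distinct predecessor arcs in $T$. So the number of arcs of $Q$ outside $T$ is at most the number of special nodes. ◇

**Theorem 1:** For every integer $k\ge1$, every connected undirected graph with integer costs in $[1,C]$ has an $(\alpha_0,\alpha_0,\mu_0)$-flexible spanning tree, with $\alpha_0=O(k^2)$ and $\mu_0=\tilde O(n^{1/k})$. It can be computed deterministically in polynomial time.

*Proof:* We first prove (F1) for $T$. We may assume $1\le\Delta\le2nC$. Let $j$ be the least index with $B_j\ge\Delta$, so that $j<h$ and $B_j\le\gamma\Delta$.

For $v\in\mathrm{Ball}(s,\Delta)$, let $x(v)$ be the first node of $F_j[v]$ on a line of level greater than $j$. The root of $F_j[v]$ is on such a line, so $x(v)$ exists. The part of $F_j[v]$ from $v$ to $x(v)$ survives in $T$. It costs at most $10kB_j$, by (3) and (4). Its reduced cost is at most $3B_j$, and $d(s,v)\le B_j$, so $x(v)\in Y_j(s)$.

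Take the lines of level greater than $j$ that meet $Y_j(s)$, and remove their arcs outside $T$. By Properties 6 and 7, at most $\nu=\tilde O(\tau^4)$ pieces remain, where the bound $\nu$ depends only on $n$, $C$ and $k$. Each piece is a shortest path of $G$ contained in $T$. Assign $v$ to a piece containing $x(v)$. If $v$ and $w$ are assigned to the same piece, then (5) gives
$$d_T(v,w)\le20kB_j+d(x(v),x(w))\le40kB_j\le\alpha\Delta,\qquad\alpha=1120k^2.$$
This proves (F1), with $\nu$ groups.

It follows that any path $P$ of cost at most $\Delta$ can be replaced by a walk of cost at most $(\alpha\nu+1)\Delta$ with at most $\nu$ arcs outside $T$. Indeed, partition the ball of radius $\Delta$ around the first node of $P$ into groups. Repeatedly move through $T$ to the last node of $P$ in the current group, and then take the next arc of $P$. No group is used twice.

Now fix $\Lambda=\alpha\nu$, and let $D_j=\Lambda R_j$. To prove (F2), take two nodes $u,v$. If $d(u,v)\le D_1$, their shortest path has at most $D_1=O(k\Lambda)$ arcs, and we use it.

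Otherwise, let $j\le h$ be the least index with $d(u,v)\le D_j$, so that $D_j\le\gamma d(u,v)$. Take the walk of Property 4(b) for the links of level $j$. Replace each gap as just described, by a walk of cost at most $3(\Lambda+1)R_j\le6D_j$. The total cost is at most
$$22kD_j+12kD_j\le\alpha\,d(u,v).$$
By Property 7, the number of arcs outside $T$ is $O(k\Lambda)\cdot\tilde O(\tau^2)+2k\nu=\tilde O(\tau^6)$.

Thus $T$ is $(\alpha,\alpha,\tilde O(n^{6/k}))$-flexible. Returning to the unperturbed costs multiplies $\alpha$ by at most $3/2$. The statement follows by running the construction with $6\min\{k,L\}$ in place of $k$. All its steps take polynomial time. ◇

## 4 Reoptimization from a flexible tree

### 4.1 Basic properties

Let $T$ be an $(\alpha,\beta,\mu)$-flexible spanning tree of $G$. Let $G'$ be obtained from $G$ by $f\ge0$ arc changes, and write $d'$ and $\mathrm{Ball}'$ for its distances and balls. Let $T^\circ$ be $T$ without the changed arcs.

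As is usual in dynamic vertex sparsification [Kyng, Meierhans and Probst Gutenberg, 2024], we treat the set $X$ of the endpoints of changed arcs separately. We have $|X|\le2f$. Until it reaches $X$, a walk uses no changed arc, and so belongs to both graphs. In particular, the distance from a node to any set containing $X$ is the same in $G$ and $G'$.

**Property 8:** For any distinct nodes $u,v$, there are a node $x\in X\cup\{v\}$ with $d'(x,v)<d'(u,v)$ and a walk in $G'$ from $u$ to $x$ that costs at most
$$3\beta\,(d'(u,v)-d'(x,v))$$
and has $O(\beta L\mu)$ arcs outside $T^\circ$. We call it the *advance from $u$ towards $v$*.

*Proof:* Let $\delta(y)$ be the distance from $y$ to $X\cup\{v\}$. On a shortest path of $G'$ from $u$ to $v$, let $w$ be the first node other than $u$ with $\delta(w)\le d'(u,w)/2$. It exists because $\delta(v)=0$. Let $x$ be a node of $X\cup\{v\}$ nearest to $w$. Then
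$$d'(x,v)\le d'(u,v)-d'(u,w)/2.$$
Let $Q$ follow the path from $u$ to $w$, and then a shortest path from $w$ to $x$. We have $c(Q)\le\frac32d'(u,w)\le3(d'(u,v)-d'(x,v))$.

Traverse $Q$ in rounds. From the current node $y$, take the longest following portion of $Q$ of cost at most $\delta(y)/\beta$. It contains no changed arc, so (F2) replaces it by a walk of $G$ at most $\beta$ times as costly. This walk costs at most $\delta(y)$, so it contains no changed arc either. Then take the next arc of $Q$, if there is one.

A round uses at most $\mu+1$ arcs outside $T^\circ$. Every round but the last progresses along $Q$ by more than $\delta(y)/\beta$. A round starting strictly between $u$ and $w$ thus multiplies the cost of the traversed part of $Q$ by at least $1+1/(2\beta)$. From $w$ onwards, $\delta(y)$ is the cost of the remaining part, and a round multiplies it by at most $1-1/\beta$. There are therefore $O(\beta L)$ rounds. ◇

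**Property 9:** For every root $s$, one can compute a spanning tree $T'$ of $G'$ with stretch $10\alpha$ at $s$ and $|T'\setminus T|=O((f+1)\beta L^2\mu^2)$.

*Proof:* Fix $\Delta\in\{1,2,4,\dots,2^L\}$. We partition $\mathrm{Ball}'(s,\Delta)$ into $O((f+1)\mu)$ sets of $T^\circ$-diameter at most $2\alpha\Delta$.

The nodes within $T^\circ$-distance $\alpha\Delta$ of $X$ form at most $|X|$ such sets. Every other node of the ball lies in $\mathrm{Ball}(x,\Delta)$, where $x$ is the last node of $X\cup\{s\}$ on its shortest path from $s$ in $G'$. Classify these nodes by $x$ and by their group in $\mathrm{Ball}(x,\Delta)$. Two nodes classified together are joined in $T$ by a path of cost at most $\alpha\Delta$. This path cannot reach $X$, so it lies in $T^\circ$.

Choose one representative from each set, for every $\Delta$. For each $u\ne s$ that is a representative or belongs to $X$, add to $T^\circ$ the advance from $u$ towards $s$. The resulting subgraph $H$ of $G'$ has $O((f+1)\beta L^2\mu^2)$ arcs outside $T^\circ$. By induction on $d'(s,u)$, all these nodes satisfy $d_H(s,u)\le3\beta d'(s,u)$.

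Given $v\ne s$, choose $\Delta$ with $d'(s,v)\le\Delta<2d'(s,v)$. Passing through the representative of $v$ gives
$$d_H(s,v)\le3\beta\Delta+2\alpha\Delta\le10\alpha\,d'(s,v).$$
Let $T'$ be a shortest path tree of $H$ rooted at $s$. ◇

**Theorem 2:** (One tree for all roots) Let $G$ be a connected undirected graph with integer costs in $[1,C]$, and let $k\ge1$ be an integer. There is a spanning tree $T$ with the following property. For every graph $G'$ obtained by $f\ge0$ arc changes, and every root $s$, a spanning tree of $G'$ with stretch $O(k^2)$ at $s$ is reached from $T$ by
$$\tilde O((f+1)\,n^{1/k})$$
pivots. Both trees can be computed deterministically in polynomial time.

*Proof:* Apply Theorem 1 with $2k$ in place of $k$, and then Property 9. ◇

**Corollary 1:** In a fixed graph $G$ as above, after polynomial preprocessing and with $\tilde O(n^{1+1/k})$ space, a spanning tree with stretch $O(k^2)$ at the current root can be maintained in $\tilde O(n^{1/k})$ worst-case time per change of the root. The predecessor of any node is available in $O(\log n)$ time.

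*Proof:* For each root, store the pivots leading from $T$ to its tree. To change the root, undo one list and perform the other. In the data structure of Sleator and Tarjan (1983), each pivot, rerooting and predecessor query takes $O(\log n)$ time. ◇

### 4.2 The algorithm for an unbounded sequence of changes

The bound of Theorem 2 deteriorates as arc changes accumulate. The next result restores flexibility, with a number of pivots proportional to the number of changes and with new parameters that do not depend on that number.

**Theorem 3:** (Repair) Let $T$, $G'$ and $f$ be as in Section 4.1, and let $k,\alpha_0,\mu_0$ be as in Theorem 1. In polynomial time one can compute a spanning tree $T'$ that is
$$(68k\alpha_0\alpha\beta,\ \ 6k\alpha_0\beta,\ \ O(\beta L\mu\mu_0))\text{-flexible in }G'$$
and satisfies $|T'\setminus T|=O(f\beta L\mu^2n^{1/k})$.

*Proof:* If no arc has changed, take $T'=T$. Otherwise we add two families of arcs to $T^\circ$, obtaining a subgraph $H$ of $G'$.

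*Connecting $X$.* For every ordered pair of distinct nodes $u,v\in X$, the advance from $u$ towards $v$ ends in $X$. Regard each advance as an arc of an auxiliary graph on $X$, with the cost of the walk. By induction on $d'(u,v)$, the auxiliary distance from $u$ to $v$ is at most $3\beta d'(u,v)$.

Every weighted undirected graph on $p$ nodes has a subgraph with $O(p^{1+1/k})$ arcs that preserves distances within a factor $2k-1$, computable in polynomial time [Althöfer et al., 1993]. Take such a subgraph of the auxiliary graph, and add its advances to $H$. This adds $O(fn^{1/k}\beta L\mu)$ arcs and gives
$$d_H(x,y)\le6k\beta\,d'(x,y)\qquad\text{for all }x,y\in X.\tag{6}$$

*Reaching $X$.* For each $x\in X$, each $\Delta\in\{1,2,4,\dots,2^L\}$ and each group of $\mathrm{Ball}(x,\Delta)$, choose a node of the group. Add to $H$ the unchanged arcs of its walk to $x$ given by (F2). This adds $O(fL\mu^2)$ arcs.

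For $v\notin X$, let $x$ be a nearest node of $X$ in $G$, and choose $\Delta$ with $d(v,x)\le\Delta<2d(v,x)$. Move through $T$ from $v$ to the chosen node of its group, and follow that node's walk to $x$. The cost is at most $(\alpha+\beta)\Delta$, and the part up to the first node of $X$ lies in $H$. Hence
$$d_H(v,X)\le4\alpha\,d'(v,X)\qquad\text{for all }v.\tag{7}$$
By (6) and (7), $H$ is connected.

*Condition (F1) for $H$.* Put in one group all $v\in\mathrm{Ball}'(s,\Delta)$ with $d_H(v,X)\le4\alpha\Delta$. For two such nodes, their nearest nodes of $X$ in $H$ are at distance at most $10\alpha\Delta$ in $G'$. By (6), the group has $H$-diameter at most $8\alpha\Delta+60k\alpha\beta\Delta\le68k\alpha\beta\Delta$.

Any other node $v$ of the ball has $d'(v,X)>\Delta$, by (7). So it belongs to $\mathrm{Ball}(s,\Delta)$. Moreover, no path of $T$ from $v$ of cost at most $\alpha\Delta$ reaches $X$. The old groups can therefore be used for these nodes, giving at most $\mu+1$ groups in all.

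*Condition (F2) for $H$.* Given $u\ne v$, advance from $u$ towards $v$, reaching $x$. If $x=v$, we are done. Otherwise $x\in X$, and we advance from $v$ towards $x$, reaching $y\in X$. Join $x$ to $y$ in $H$. The total cost is at most
$$3\beta\,(d'(u,v)-d'(x,y))+6k\beta\,d'(x,y)\le6k\beta\,d'(u,v),$$
and $O(\beta L\mu)$ arcs lie outside $H$.

Finally, apply Theorem 1 to the graph $H$, and let $T'$ be the resulting tree. Property 2 gives its parameters in $G'$. Since $T'\subseteq H$, every arc of $T'\setminus T$ is one of the added arcs. ◇

Each repair worsens the parameters, so only a bounded number of repairs may be applied on top of one another. We arrange this by the standard schedule of geometrically growing batches [Bentley and Saxe, 1980], [Haeupler, Long and Saranurak, 2024].

Given $\varepsilon\in(0,1]$, set $q=\lceil4/\varepsilon\rceil$, $k=q^2$ and $b=\lceil n^{1/q}\rceil$. Let $t$ count the arc changes so far. The algorithm keeps auxiliary trees $T^{(0)},\dots,T^{(q)}$. The tree $T^{(i)}$ is flexible in the graph as it was when $t$ was last a multiple of $b^{q-i}$. In particular, $T^{(q)}$ refers to the current graph. Initially all of them equal the tree of Theorem 1, and the first output is computed as in the last step below.

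**Typical iteration**

- If an arc changes, increase $t$, and let $i\ge0$ be the least index such that $b^{q-i}$ divides $t$. Recompute $T^{(i)},\dots,T^{(q)}$ for the current graph, in this order. Use Theorem 1 for $T^{(0)}$, and obtain each other tree from the preceding one by Theorem 3.
- After any change of an arc or of the root, apply Property 9, with $f=0$, to $T^{(q)}$ and the current root. Output the resulting tree.

**Theorem 4:** (Correctness and number of pivots) Fix $\varepsilon\in(0,1]$. Consider any online sequence of root changes and arc changes in an undirected graph that remains connected, with integer costs in $[1,C]$. The algorithm maintains a spanning tree with stretch
$$2^{O(\varepsilon^{-2}\log(2/\varepsilon))}$$
at the current root. For every $p$, the first $p$ changes cause $O(p\,n^{\varepsilon}L^{O(1/\varepsilon)})$ pivots in total, where the leading constant depends on $\varepsilon$. The algorithm is deterministic and takes polynomial time per change.

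*Proof:* The tree $T^{(i)}$ results from Theorem 1 and at most $i$ repairs. It is therefore $(\alpha_i,\beta_i,\mu_i)$-flexible, where $\beta_0=\alpha_0$ and
$$\alpha_{i+1}=68k\alpha_0\alpha_i\beta_i,\qquad\beta_{i+1}=6k\alpha_0\beta_i,\qquad\mu_{i+1}=O(\beta_iL\mu_i\mu_0).$$
Thus $\beta_q=k^{O(q)}$, $\alpha_q=k^{O(q^2)}$ and $\mu_q=O(n^{(q+1)/k}L^{O(q)})$. The output has stretch $10\alpha_q$, as claimed.

There is a number
$$M=O(\beta_qL^2\mu_q^2n^{1/k})=O(n^{(2q+3)/q^2}L^{O(q)})$$
such that every repair uses at most $M$ pivots per arc change, and the output is always within $M$ pivots of $T^{(q)}$. Apart from $2M$ pivots per change, it remains to count the pivots between consecutive versions of $T^{(q)}$.

For $i\ge1$, fewer than $b^{q-i+1}$ arc changes separate the graphs of $T^{(i-1)}$ and $T^{(i)}$. Suppose that an iteration selects the index $i\ge1$. Then $T^{(i-1)}$ does not change, and both the old and the new $T^{(q)}$ are within $qb^{q-i+1}M$ pivots of it. This happens at most $p/b^{q-i}$ times.

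The index $0$ is selected at most $p/b^q\le p/n$ times, and costs fewer than $n$ pivots each time. The total is therefore $O(pq^2bM)$. The exponent of $n$ in $bM$ is $(3q+3)/q^2\le4/q\le\varepsilon$. ◇

We close with what remains open. With $\tilde O(n^{1/k})$ pivots per change of the root, Property 1 shows that the stretch must exceed $k-1$, while Theorem 2 achieves $O(k^2)$. The right order is not known, nor is it known whether the dependence on $\log C$ is needed. For arc changes we have bounded the number of pivots, but the time to find them is only shown to be polynomial, and the bound of Theorem 4 is amortized.
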